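# On the distortion of the sliced 1-Wasserstein distance between discrete measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider probability measures on $\mathbb R^d$ with at most $n$ atoms and show that their 1-Wasserstein distance is at most $C_d\,n^{1-1/d}$ times their sliced 1-Wasserstein distance, whatever the weights and positions of the atoms. Earlier bounds grew at least quadratically in $n$. The new bound is optimal up to a constant in the plane, and up to logarithmic factors in higher dimensions. In particular, the distance behind the sliced Wasserstein kernel has distortion of order exactly $\sqrt n$ on persistence diagrams with $n$ points. The proof views the sliced distance as a dual norm for infinitely wide networks with step activations and uniform biases, and interpolates Lipschitz functions by such networks with small output weights.

## 1 Introduction

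Point clouds and histograms can be compared through kernel mean embeddings, through optimal transport, or through one-dimensional projections (see, e.g., [1]). Projections are attractive because transport on the line reduces to sorting. They lead to the sliced distance [2]
$$
SW_1(p,q)=\mathbb E_w\big[W_1(p_w,q_w)\big],
$$
where $W_1$ is the 1-Wasserstein distance, $w$ is uniform on the sphere $\mathbb S^{d-1}$, and $p_w$ is the image of $p$ by $x\mapsto w^\top x$.

We always have $SW_1\leqslant W_1$, but for $d\geqslant 2$ the ratio $W_1/SW_1$ is unbounded [3]. What is lost by slicing has been measured in two ways:

- For general measures on the unit ball, Bonnotte [4] bounded $W_1$ by a multiple of $SW_1^{1/(d+1)}$, and Carlier, Figalli, Mérigot and Wang [5] obtained the sharp exponent $1/d$. These inequalities do not bound the ratio.
- For clouds of $n$ points the ratio is bounded, which justifies sliced kernels and sorting layers in permutation-invariant learning. Carrière, Cuturi and Oudot [6] proved a bound $O(n^2)$ in the plane when they introduced their kernel for persistence diagrams. Weighill [7] gave weaker bounds in higher dimensions. For the quadratic cost, Dym et al. [8] proved an upper bound of order $n^2$ in all dimensions and a lower bound of order $\sqrt n$.

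To our knowledge, the true growth of $W_1/SW_1$ with $n$ has remained open since [6], even in the plane. We approach it through infinitely wide networks whose directions are uniform on the sphere and whose biases are uniform on an interval. Le Roux and Bengio [9] introduced this normalization for step activations. Bach [10] used it to identify such networks with multivariate splines, working one direction at a time, and compared competing expansions through their worst-case features. Our results are the following:

- We show that $W_1\leqslant C_d\,n^{1-1/d}\,SW_1$ for measures with $n$ atoms, with no assumption on weights, diameter or separation (Prop. 1).
- We give uniform point clouds that attain this bound up to a constant for $d=2$, and up to a factor $(\log n)^{d+1}$ for $d\geqslant3$ (Props. 2 and 3).
- We replace the factor $n^2$ of [6] for persistence diagrams by the optimal factor $\sqrt n$, and show that $O(n^{2-1/d}\log^2 n)$ random directions preserve our bound for all pairs of clouds at once (Props. 9 and 10).

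## 2 From step neurons to sliced distances

Throughout, $d\geqslant2$ and $dw$ is the uniform probability measure on $\mathbb S^{d-1}$. We write $a\lesssim b$ when $a\leqslant Cb$ for a constant $C$ that depends only on $d$, unless stated otherwise. Balls are closed, and $LB$ is the ball with the same center as $B$ and $L$ times its radius.

Let $\mu$ be a compactly supported signed measure of total mass zero, such as $p-q$, and write $\mu(f)=\int f\,d\mu$. Its response to a step neuron is
$$
F(w,b)=\int 1_{w^\top x>b}\,d\mu(x).
$$

**Squares give splines.** Integrating over $b$ and then over $w$ gives
$$
\iint F^2\,dw\,db=-\tfrac12\,\mathbb E|w_1|\iint\|x-y\|\,d\mu(x)\,d\mu(y),
$$
which is the spline kernel of [9, 10]. The dual norm is the $L_2$-norm of the output weights.

**Absolute values give the sliced distance.** We define
$$
S(\mu)=\iint|F|\,dw\,db,\qquad W(\mu)=\sup\{\mu(f): f\text{ is 1-Lipschitz}\}.
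$$
Then $S(p-q)=SW_1(p,q)$ by the one-dimensional formula for $W_1$, and $W(p-q)=W_1(p,q)$ by Kantorovich–Rubinstein duality [1]. Our main result is proved in Sections 4 and 5.

**Proposition 1 (Upper bound).** *If $\mu$ has total mass zero and is supported on at most $n$ points of $\mathbb R^d$, then*
$$
W(\mu)\leqslant C_d\,n^{1-1/d}\,S(\mu).
$$

**Corresponding norm on networks.** Prop. 1 is equivalent to the following statement. On any $n$ points of $B(0,R)$, every 1-Lipschitz function $f$ coincides, up to an additive constant, with a network
$$
x\mapsto\int_{\mathbb S^{d-1}}\int_{-R}^R\eta(w,b)\,1_{w^\top x>b}\,db\,dw,\qquad \|\eta\|_\infty\leqslant C_d\,n^{1-1/d}.
$$
Indeed, such a network gives $\mu(f)=\iint\eta F$. Conversely, under Prop. 1, the Hahn–Banach theorem extends the linear form $F\mapsto\mu(f)$ to all of $L_1$, which provides $\eta$. We thus need the analogue of the spline norm of [10] with $L_\infty$ in place of $L_2$.

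## 3 Lower bounds

A cloud of $n$ points is the uniform measure on $n$ points, with repetitions allowed. The ratio $W/S$ does not change when we multiply $\mu$ by a scalar or add the same points to both clouds. We may therefore use unit masses and convenient values of $n$.

### 3.1 The plane ($d=2$)

**Proposition 2 (Lower bound for $d=2$).** *For every $n$, there are distinct clouds $p,q$ of $n$ points in $\mathbb R^2$ with $W_1(p,q)\gtrsim\sqrt n\,SW_1(p,q)$.*

**Proof.** Let $n=4m$ and $\ell=\sqrt m$. Let $\bar\alpha$ be $m$ times the law of a sum of two independent uniform variables on $[0,\ell]$. Let $\alpha$ put a unit mass at each of its quantiles of order $(j-\frac12)/m$. The two distribution functions differ by at most $1/2$, so $W(\alpha-\bar\alpha)\leqslant\ell$. We set
$$
\mu=\alpha\otimes(\delta_0-3\delta_1+3\delta_2-\delta_3),
$$
and define $\bar\mu$ in the same way from $\bar\alpha$. Positive and negative atoms of $\mu$ are at distance at least one, so $W(\mu)\geqslant4m$. Moreover, $S(\mu)\leqslant S(\bar\mu)+8\ell$.

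Let $G(b)=\bar\alpha(\{t:w_1t>b\})$. The response of $\bar\mu$ in direction $w$ is, up to sign, the third finite difference of $G$ with step $w_2$. The derivatives $G'$ and $G'''$ are measures of total variation $m$ and $4m/(\ell w_1)^2$. This response thus has $L_1$-norm at most $4m\min\{1,(\ell w_1)^{-2}\}$. Averaging over the circle gives $S(\bar\mu)\lesssim m/\ell$, and hence $S(\mu)\lesssim\sqrt m$. ∎

### 3.2 All dimensions ($d\geqslant2$)

The next example uses the small average discrepancy of lattices, a phenomenon known from the work of Beck and Chen [11].

**Proposition 3 (Lower bound for $d\geqslant2$).** *For every $n\geqslant2$, there are distinct clouds $p,q$ of $n$ points in $\mathbb R^d$ with $W_1(p,q)\gtrsim n^{1-1/d}(\log n)^{-d-1}\,SW_1(p,q)$.*

**Proof.** For $\ell$ even, let $\mu$ put mass $(-1)^{x_1+\dots+x_d}$ at each $x\in\{0,\dots,\ell-1\}^d$. Then $W(\mu)\geqslant n=\ell^d/2$, and
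$$
|\hat\mu(\omega)|=\prod_{j=1}^d\frac{|\sin(\ell\omega_j/2)|}{|\cos(\omega_j/2)|}.
$$
This function has integral $O(\log^d\ell)$ on every unit cube, and it is $O(\min\{1,\ell\|\omega\|\})$ for $\|\omega\|\leqslant1$.

We convolve $F(w,\cdot)$ with the triangular density on $[-\varepsilon,\varepsilon]$, where $\varepsilon=\ell^{1-d}$. Since $F(w,\cdot)$ has total variation at most $\ell^d$, this changes it by at most $\ell$ in $L_1$. The result is supported on an interval of length $O(\ell)$, and is bounded by the integral of the modulus of its Fourier transform. In polar coordinates, we get
$$
S(\mu)\lesssim\ell+\ell\int_{\mathbb R^d}\frac{|\hat\mu(\omega)|}{\|\omega\|^d}\min\{1,(\varepsilon\|\omega\|)^{-2}\}\,d\omega\lesssim\ell\log^{d+1}\ell.\qquad∎
$$

## 4 Two network expansions for smooth bumps

We now fix $\mu\neq0$ as in Prop. 1, and identify $(w,b)$ with the hyperplane $H=\{x:w^\top x=b\}$. The measure
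$$
d\sigma=|F|\,dw\,db
$$
has a bounded density and total mass $S=S(\mu)>0$. It is invariant under $(w,b)\mapsto(-w,-b)$. For a ball $B=B(y,r)$, we define:

- $k(B)$, the number of atoms of $\mu$ in $B$;
- $\sigma(B;u,\epsilon)$, the $\sigma$-mass of the hyperplanes that meet $B$ and satisfy $\|w-u\|\leqslant\epsilon$;
- $\kappa_H(B)=(1+\operatorname{dist}(y,H)/r)^{-d-1}$ and $\sigma^*(B)=\int\kappa_H(B)\,d\sigma(H)$.

Note that $\sigma^*(B')\lesssim\sigma^*(B)$ whenever $B'\subset2B$. We set $M=4d$. A *bump* on $B$ is a smooth function $\varphi$ supported in $B$, whose partial derivatives of order $j$ are bounded by $r^{1-j}$ for $0\leqslant j\leqslant M+d+1$.

### 4.1 Using all directions

Let $\varphi$ be smooth and compactly supported, and let $\mathcal R\varphi(w,b)$ be its integral over $H$. Fourier inversion in polar coordinates gives the classical expansion (see, e.g., [12])
$$
\varphi(x)=\iint\eta_\varphi(w,b)\,1_{w^\top x>b}\,dw\,db,\qquad\text{so that}\qquad\mu(\varphi)=\iint\eta_\varphi F\,dw\,db. \tag{1}
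$$
Here $\eta_\varphi$ is a constant multiple of $\partial_b^d\mathcal R\varphi$ for $d$ odd, and of its Hilbert transform in $b$ for $d$ even. Its squared $L_2$-norm is proportional to the spline penalty $\int|\hat\varphi(\omega)|^2\|\omega\|^{d+1}d\omega$ that appears in [10].

We need two pointwise facts. First, for fixed $w$,
$$
\|\partial_b^j\mathcal R\varphi(w,\cdot)\|_\infty\leqslant a\tau^j\ \text{ for all }j\leqslant d+1\quad\Longrightarrow\quad\|\eta_\varphi(w,\cdot)\|_\infty\lesssim a\tau^d. \tag{2}
$$
For $d$ even, this follows by splitting the Hilbert transform at distance $1/\tau$. We bound the inner part with the derivative of order $d+1$, and integrate the outer part by parts once.

Second, if $\varphi$ is supported in $B(0,1)$ and $|b|\geqslant2$, then
$$
\eta_\varphi(w,b)=c_d\int\varphi(x)\,(b-w^\top x)^{-d-1}dx, \tag{3}
$$
with $c_d=0$ for $d$ odd.

Finally, the function $r\varphi((x-y)/r)$ has output weights $\eta_\varphi(w,(b-w^\top y)/r)$. Together with Eqs. (1)–(3), this proves our first estimate.

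**Proposition 4 (Standard expansion).** *If $\varphi$ is a bump on $B$, then $|\mu(\varphi)|\lesssim\sigma^*(B)$.*

### 4.2 Using a chosen set of directions

A Lipschitz function on $n$ points is a sum of about $n$ bumps. One hyperplane may cross all of them, so Prop. 4 alone only leads to a factor $n$. However, we are free to change a bump away from the atoms. This lets us move its output weights to any chosen cap of directions, at a cost that is linear in the number of atoms.

**Proposition 5 (Directional expansion).** *Let $\varphi$ be a bump on $B$, and let $u\in\mathbb S^{d-1}$, $\epsilon\in(0,1)$ and $K\geqslant1$. With a constant depending only on $d$ and $\epsilon$,*
$$
|\mu(\varphi)|\lesssim K\,k(B)\,\sigma(2B;u,\epsilon)+K^{-M}\sigma^*(B).
$$

**Proof.** By scaling, we take $B=B(0,1)$. We may assume that $k=k(B)\geqslant1$, and we set $T=Kk$.

*An oscillating function equal to one on the atoms.* Fix a unit vector $v$. Cut $\mathbb R$ at the multiples of $1/K$ into intervals $I$, and cut each $I$ into $2k$ equal open subintervals. At least $k$ of these contain no projection $v^\top x$ of an atom $x\in B$. On each such subinterval, we place a rescaled copy of a fixed smooth function with values in $[0,1]$, compactly supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. The sum $\Psi$ of these copies equals one on at least a quarter of each $I$.

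Remez's inequality [13] states that $\sup_I|P|\leqslant C_M\sup_E|P|$ for polynomials $P$ of degree less than $M$ and sets $E\subset I$ with $|E|\geqslant|I|/8$. It implies that $\int_I\Psi P^2\gtrsim|I|\sup_IP^2$. There is thus a unique polynomial $P_I$ of degree less than $M$ such that
$$
\int_I\Psi P_IQ=\int_IQ\quad\text{for all polynomials $Q$ of degree less than $M$}.
$$
Taking $Q=P_I$ shows that $\sup_I|P_I|\lesssim1$.

We define $h_v=1-\Psi P_I$ on each $I$. This function is smooth, equals one at the projected atoms, and satisfies $|h_v^{(j)}|\lesssim T^j$ for $j\leqslant d+1$. Its $M$-fold primitive
$$
g_v(t)=\int_0^t\frac{(t-t')^{M-1}}{(M-1)!}\,h_v(t')\,dt'
$$
receives no contribution from complete intervals $I$. Hence $|g_v|\lesssim K^{-M}$.

*Output weights of the modified bump.* Let $\varphi_v(x)=\varphi(x)h_v(v^\top x)$. It agrees with $\varphi$ at every atom, so $\mu(\varphi_v)=\mu(\varphi)$.

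Fix $w\ne\pm v$, and write $v=(v^\top w)w+se$, where $e$ is a unit vector orthogonal to $w$ and $s>0$. For $j\leqslant d+1$, the derivative $\partial_b^j\mathcal R\varphi_v$ is a combination, with bounded coefficients, of the integrals
$$
\int_H\big[(w^\top\nabla)^{j-i}\varphi\big](x)\;h_v^{(i)}(v^\top x)\,dx,\qquad 0\leqslant i\leqslant j.
$$
Each of them is $O(T^i)$. Since $e$ is parallel to $H$, we can also integrate by parts along $e$. Doing so $i$ times gives $O(s^{-i})$, and doing so $i+M$ times gives $O(K^{-M}s^{-i-M})$. By Eq. (2),
$$
|\eta_{\varphi_v}(w,b)|\lesssim\min\{T,1/s\}^d\qquad\text{and}\qquad|\eta_{\varphi_v}(w,b)|\lesssim K^{-M}s^{-d-M}. \tag{4}
$$
For $|b|\geqslant2$, integrating Eq. (3) by parts $M$ times along $v$ gives $|\eta_{\varphi_v}(w,b)|\lesssim K^{-M}|b|^{-d-1}$.

*Averaging.* Let $\eta$ be the average of $\eta_{\varphi_v}$ over the cap $\|v-u\|\leqslant\epsilon/2$, so that $\mu(\varphi)=\iint\eta F$. The first bound in Eq. (4) gives, for all $(w,b)$,
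$$
|\eta(w,b)|\lesssim\int_0^1\min\{T,1/s\}^d\,s^{d-2}\,ds\lesssim T.
$$
If $w$ is farther than $\epsilon$ from both $u$ and $-u$, then $s\gtrsim\epsilon$, and the second bound gives $|\eta(w,b)|\lesssim K^{-M}$. Altogether,
$$
|\eta(w,b)|\lesssim T\,1_{\min\|w\pm u\|\leqslant\epsilon}\,1_{|b|\leqslant2}+K^{-M}(1+|b|)^{-d-1}.
$$
We integrate against $\sigma$ and use its symmetry. ∎

## 5 From bumps to Lipschitz functions

We set $\gamma=1/(80d)$ and
$$
\beta(B)=\inf_{u\in\mathbb S^{d-1}}\sigma(B;u,\gamma).
$$
Informally, $B$ is *light* when $\beta(B)$ is small, and *heavy* otherwise. On a light ball, the directional expansion is cheap. On heavy balls, the standard expansion suffices, because no hyperplane passes near many of them.

The counting arguments use that $d$ transversal hyperplanes meet at a single point, as in the Loomis–Whitney inequality [14]. The case distinction is in the spirit of the broad–narrow method of Bourgain and Guth [15].

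### 5.1 Splitting a Lipschitz function

**Greedy selection.** Given finitely many balls, possibly of radius zero, we go through them by increasing radius and keep each ball that is disjoint from those already kept. For every ball $B(x,\rho)$ of the family, some kept center is then within distance $2\rho$ of $x$.

**Complexity of a finite set.** For a finite set $Z$, let $D_Z(y,r)$ be the diameter of $Z\cap B(y,r)$, taken to be zero when this set is empty. We define
$$
I_H(Z)=\int_0^\infty\!\!\int_{\mathbb R^d}D_Z(y,r)\,\kappa_H(B(y,r))\,\frac{dy\,dr}{r^{d+2}}.
$$
This counts the positions and scales near $H$ at which $Z$ does not look like a single point.

The next proposition is a form of Whitney's extension theorem [16], with a linear size bound of the kind used by Fefferman and Klartag [17]. It is proved in Appendix A.

**Proposition 6 (Splitting).** *Let $L\geqslant2$, let $Z$ be finite and non-empty, and let $f$ be 1-Lipschitz and supported in a ball $B$. There is a decomposition*
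$$
f=\sum_ja_j\varphi_j+C\sum_if_i,
$$
*where the first sum is finite, $a_j\geqslant0$, each $\varphi_j$ is a bump on a ball $B_j'$, and each $f_i$ is 1-Lipschitz and supported in a ball $B_i$. It has the following properties:*

*(a) All the balls $LB_j'$ and $LB_i$ lie in $2B$.*

*(b) Each $LB_i$ is disjoint from $Z$ and meets at most $C$ of the balls $LB_{i'}$.*

*(c) We have $\sum_ja_j\leqslant C|Z|$, and $\sum_ja_j\kappa_H(B_j')\leqslant C(1+I_H(Z))$ for every hyperplane $H$.*

*The constant $C$ depends only on $d$ and $L$.*

### 5.2 Light balls

We first extend Prop. 5 from bumps to Lipschitz functions.

**Proposition 7 (Local estimate).** *If $f$ is 1-Lipschitz and supported in $B$, then for all $K\geqslant1$,*
$$
|\mu(f)|\lesssim K\,k(2B)\,\beta(2B)+K^{-M}\sigma^*(B).
$$

**Proof.** Fix $u\in\mathbb S^{d-1}$. We choose linearly independent unit vectors $u_1,\dots,u_d$ within $\gamma/2$ of $u$, by rotating one fixed configuration. For some $\epsilon\leqslant\gamma/2$ depending only on $d$, all matrices with rows $w_l$ such that $\|w_l-u_l\|\leqslant\epsilon$ have inverses of norm $O(1)$.

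We restrict $\sigma^{\otimes d}$ to the tuples of hyperplanes with such normals, and let $\nu$ be its image under the map that sends a tuple to its intersection point. There is $L\geqslant10$, depending only on $d$, such that any such tuple of hyperplanes meeting a ball $2B'$ intersects in $LB'$. Therefore, for every ball $B'$,
$$
\min_l\sigma(2B';u_l,\epsilon)\leqslant\nu(LB')^{1/d},\qquad\nu(B')^{1/d}\leqslant\sigma(B';u,\gamma). \tag{5}
$$
By the second inequality, it suffices to find $C_*$, depending only on $d$, such that for all $B$, $f$ and $K\geqslant1$,
$$
|\mu(f)|\leqslant C_*E,\qquad\text{where }E=Kk\,\nu(2B)^{1/d}+K^{-M}\sigma^*(B)\text{ and }k=k(2B). \tag{6}
$$
We use induction on $k$, the case $k=0$ being trivial. Let $A\geqslant2$ be chosen later. The implicit constants below do not depend on $A$ or $C_*$.

Around each atom in $2B$, take the smallest ball centered there that contains at least $k/A$ of the atoms in $2B$. Greedy selection yields a set $Z$ of at most $A$ centers. If a ball $B'\subset2B$ contains at least $k/A$ atoms, then $5B'$ meets $Z$. We apply Prop. 6 with this $Z$ and this $L$.

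By Prop. 5, Eq. (5) and property (a), each bump satisfies $|\mu(\varphi_j)|\lesssim E$. By property (c), the bumps contribute $O(AE)$ in total.

For the other terms, let $p_i=k(2B_i)/k$ and $\nu_i=\nu(2B_i)$, and discard the indices with $p_i=0$. Since $10B_i$ avoids $Z$, we have $p_i<1/A$. Properties (a) and (b) give $\sum_ip_i\lesssim1$ and $\sum_i\nu_i\lesssim\nu(2B)$. We apply the induction hypothesis to $f_i$ with parameter $Kp_i^{-1/(2d)}$. Since $M=4d$,
$$
\sum_i|\mu(f_i)|\lesssim C_*\Big[Kk\sum_ip_i^{1-1/(2d)}\nu_i^{1/d}+K^{-M}\sigma^*(B)\sum_ip_i^2\Big].
$$
The second sum is $O(1/A)$. By Hölder's inequality, the first is at most
$$
A^{-1/(2d)}\sum_ip_i^{1-1/d}\nu_i^{1/d}\lesssim A^{-1/(2d)}\nu(2B)^{1/d}.
$$
We obtain $|\mu(f)|\leqslant C'(A+C_*A^{-1/(2d)})E$, with $C'$ depending only on $d$. Choosing $A$ such that $C'A^{-1/(2d)}\leqslant1/2$, and then $C_*=2C'A$, proves Eq. (6). ∎

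### 5.3 Heavy balls

A heavy ball near $H$ is crossed by many $(d-1)$-tuples of hyperplanes transversal to $H$. Each tuple determines a point of $H$, and the total mass of the tuples is at most $S^{d-1}$. This leads to the following count, proved in Appendix B.

**Proposition 8 (Counting heavy balls).** *Let $t>0$, and let $B_z=B(z,\rho_z)$, $z\in Z$, be finitely many balls with $\beta(B_z)\geqslant t$. If the balls $\gamma^{-1}B_z$ are disjoint, then for every hyperplane $H$,*
$$
I_H(Z)+\sum_{z\in Z}\kappa_H(B_z)\lesssim(S/t)^{d-1}.
$$

### 5.4 Proof of Proposition 1

Let $f$ be 1-Lipschitz. Clipping $f(x)$ between $\pm(R-\|x\|)_+$ for large $R$ does not change $\mu(f)$, so we may assume that $f$ is supported in a ball. We set $\lambda=Sn^{-1/d}$, so that
$$
n\lambda=(S/\lambda)^{d-1}S=n^{1-1/d}S.
$$
If $\beta(B)<\lambda$ for all balls $B$, then Prop. 7 with $K=1$ gives $|\mu(f)|\lesssim n\lambda+S$, and we are done.

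Otherwise, for each atom $x$, let $\rho(x)>0$ be the smallest radius such that $\beta(B(x,\rho(x)))\geqslant\lambda$. It exists because $\sigma$ has a bounded density, which makes $\beta$ continuous in the radius. Let $Z$ be the set of centers selected greedily among the balls $B(x,\rho(x)/\gamma)$. We apply Prop. 6 with this $Z$ and $L=7/\gamma$.

**The bumps.** By Prop. 4, property (c), and Prop. 8 with $t=\lambda$,
$$
\sum_ja_j|\mu(\varphi_j)|\lesssim\int\big(1+I_H(Z)\big)\,d\sigma(H)\lesssim(S/\lambda)^{d-1}S.
$$

**The remaining terms.** Only the finitely many balls $B_i$ that contain an atom $x$ matter. If $r_i$ is the radius of such a ball, then
$$
(L-1)r_i<\operatorname{dist}(x,Z)\leqslant2\rho(x)/\gamma.
$$
Thus $3r_i<\rho(x)$, and since $2B_i\subset B(x,3r_i)$, the number $\beta_i=\beta(2B_i)$ is less than $\lambda$. Prop. 7 with $K=\lambda/\beta_i$, or with $K\to\infty$ if $\beta_i=0$, gives
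$$
|\mu(f_i)|\lesssim\lambda\,k(2B_i)+(\beta_i/\lambda)^M\sigma^*(B_i).
$$
The first terms add up to $O(n\lambda)$ by property (b).

The same property lets us partition the indices into $O(1)$ classes, within each of which the balls $LB_i$ are disjoint. In each class, and for each integer $l\geqslant0$, we apply Prop. 8 to the balls $2B_i$ with $2^{-l-1}\lambda\leqslant\beta_i<2^{-l}\lambda$. After integration against $\sigma$, the second terms add up to at most a constant times
$$
\sum_{l\geqslant0}2^{-lM}\big(2^{l+1}S/\lambda\big)^{d-1}S\lesssim(S/\lambda)^{d-1}S.
$$
Hence $|\mu(f)|\lesssim n^{1-1/d}S$. ∎

## 6 Consequences for kernels and embeddings

### 6.1 Persistence diagrams

A persistence diagram $D$ is a finite multiset of points above the diagonal of $\mathbb R^2$, which we identify with its counting measure. The distance $d_1(D,D')$ is the smallest total length of a partial matching, where each unmatched point pays its distance to the diagonal. We use the Euclidean norm; the $\ell_\infty$-norm only changes constants.

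With $\pi$ the orthogonal projection onto the diagonal, the kernel of [6] is a decreasing exponential of
$$
SW(D,D')=S(\mu),\qquad\text{where }\mu=(D+\pi D')-(D'+\pi D).
$$

**Proposition 9 (Distortion for persistence diagrams).** *There is an absolute constant $C$ such that, for diagrams with at most $n$ points,*
$$
\frac{d_1(D,D')}{C\sqrt n}\leqslant SW(D,D')\leqslant2\,d_1(D,D').
$$
*Both inequalities are optimal up to constants.*

**Proof.** A perfect matching between $D+\pi D'$ and $D'+\pi D$ induces a partial matching of no greater cost. Conversely, a partial matching extends to a perfect one of at most twice the cost: we pair the projections of matched points with each other, and each unmatched point with its own projection. Thus $d_1\leqslant W(\mu)\leqslant2d_1$. Since $\mu$ has at most $4n$ atoms, Prop. 1 and $S\leqslant W$ give the two inequalities.

For optimality of the first, we place the two clouds of Prop. 2 far above the diagonal, with their four lines parallel to it. Then $\pi D=\pi D'$, so $SW\lesssim\sqrt n$ while $d_1\gtrsim n$. For the second, we compare a single point with the empty diagram. ∎

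### 6.2 Finitely many directions

In practice, we use $\widehat{SW}_1(p,q)=\frac1m\sum_{j=1}^mW_1(p_{w_j},q_{w_j})$ for unit vectors $w_1,\dots,w_m$. For clouds, this is the normalized $\ell_1$-distance between their sorted projections.

**Proposition 10 (Random directions).** *Let $n\geqslant2$, let $w_1,\dots,w_m$ be independent and uniform, and assume that $m\geqslant C_d'\,n^{1-1/d}\big(n\log^2n+\log(1/\delta)\big)$. With probability at least $1-\delta$, all clouds $p,q$ of $n$ points satisfy*
$$
\widehat{SW}_1(p,q)\leqslant W_1(p,q)\lesssim n^{1-1/d}\,\widehat{SW}_1(p,q).
$$

**Proof.** By scaling, we restrict to pairs with $W_1(p,q)=1$. The functions $w\mapsto W_1(p_w,q_w)$ then take values in $[0,1]$. By Prop. 1, their means are at least some $\varepsilon\leqslant 1/2$ of order $n^{1/d-1}$.

To bound their pseudo-dimension, fix $V$ directions and $V$ thresholds. The orderings of the projections are determined by the signs of at most $2Vn^2$ linear forms in the $2nd$ coordinates of the points. Given these orderings, the $V$ function values are linear in the coordinates. Since $N$ affine forms on $\mathbb R^{2nd}$ have at most $(2N+1)^{2nd}$ sign patterns, shattering requires $2^V\leqslant[(4Vn^2+1)(2V+1)]^{2nd}$. Hence $V\lesssim n\log n$.

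Li, Long and Srinivasan [18] showed that, for a $[0,1]$-valued class of pseudo-dimension $V$, a sample of size $O(\varepsilon^{-1}(V\log(1/\varepsilon)+\log(1/\delta)))$ ensures $|\hat a-a|\leqslant(\varepsilon+a+\hat a)/4$ for all means $a$ and their empirical versions $\hat a$, with probability at least $1-\delta$. Since $a\geqslant\varepsilon$, this gives $\hat a\geqslant2a/5$. ∎

No choice of directions avoids the lower bounds of Section 3, because the average of $\widehat{SW}_1$ over all rotations of a pair of clouds is $SW_1$.

## 7 Conclusion

We showed that slicing distorts the 1-Wasserstein distance between measures with $n$ atoms by a factor with exponent exactly $1-1/d$, and we obtained the exact order $\sqrt n$ for planar measures and persistence diagrams. The main tool is that a network which only has to interpolate finitely many points can concentrate its output weights on a chosen set of directions.

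For $d\geqslant3$, a factor $(\log n)^{d+1}$ remains between our two bounds. We have not tracked the dependence of the constants on $d$. Our proof also relies on Lipschitz duality, so it does not cover other transport costs.

## Appendix A. Proof of Proposition 6

### A.1 A bound for finite sets

Let $I(Z)$ be defined as $I_H(Z)$, but without the factor $\kappa_H$. We claim that
$$
I(Z)\lesssim|Z|. \tag{7}
$$
We have $I(Z)=0$ if $|Z|\leqslant1$. Otherwise, let $z,z'$ be a closest pair in $Z$, at distance $\delta$. Removing $z$ changes $D_Z(y,r)$ only if $r\geqslant\delta/2$ and $z\in B(y,r)$. If this ball also contains $z'$, the change is at most $\delta$. If it does not, the change is at most $2r$, and such points $y$ have volume $O(\delta r^{d-1})$. Thus $I(Z)$ decreases by at most a constant times $\int_{\delta/2}^\infty\delta r^{-2}dr=2$. Eq. (7) follows by induction.

### A.2 The bumps

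In the rest of this appendix, constants may depend on $L$. Let $R$ be the radius of $B$, and let $r$ range over the scales $r_0,r_0/2,r_0/4,\dots$, where $r_0=R/(100L)$.

For each $r$, let $\theta_{y,r}$, $y\in(r/\sqrt d)\mathbb Z^d$, be a partition of unity formed by translating and rescaling one fixed smooth non-negative function, with $\theta_{y,r}$ supported in $B(y,r)$. Write $\delta(x)=\operatorname{dist}(x,Z)$, and let $z(y)$ be a point of $Z$ closest to $y$. We define
$$
g_r=\sum_yf(z(y))\,\theta_{y,r},\qquad\chi_r=\sum_{y:\,\delta(y)\leqslant2r}\theta_{y,r},\qquad\tilde f=\chi_{r_0}g_{r_0}+\sum_{r<r_0}\chi_r\,(g_r-g_{2r}).
$$
We have $\chi_r(x)=1$ if $\delta(x)\leqslant r$, and $\chi_r(x)=0$ if $\delta(x)>3r$.

Suppose that $\delta(y)\leqslant2r$. On $B(y,r)$, both $g_r$ and $g_{2r}$ are convex combinations of values of $f$ on $Z\cap B(y,8r)$. Hence $\theta_{y,r}(g_r-g_{2r})$ is a bump on $B(y,r)$, multiplied by a coefficient $O(D_Z(y,8r)/r)$. In particular, it vanishes for all small enough $r$. Since $|f|\leqslant R$, each term $\theta_{y,r_0}g_{r_0}$ is a bump multiplied by $O(1)$.

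All these terms vanish unless $B(y,8r)$ meets $B$. So there are finitely many non-zero terms, $O(1)$ of them at the scale $r_0$, and their balls satisfy property (a). This gives $\tilde f=\sum_ja_j\varphi_j$.

For $y'\in B(y,r)$ and $r'\in[9r,10r]$, we have $D_Z(y,8r)\leqslant D_Z(y',r')$ and $\kappa_H(B(y,r))\lesssim\kappa_H(B(y',r'))$. These sets of pairs $(y',r')$ have bounded overlap, and each has mass of order $1/r$ for $dy'dr'/r'^{\,d+2}$. Therefore
$$
\sum_ja_j\kappa_H(B_j')\lesssim1+I_H(Z),\qquad\sum_ja_j\lesssim1+I(Z).
$$
With Eq. (7), this proves property (c).

### A.3 The remainder

On $Z$, the sum defining $\tilde f$ telescopes, and $\tilde f=f$.

We next check that $\tilde f$ is $O(1)$-Lipschitz. The term at each scale has gradient $O(1)$. Near a point $x\notin Z$, the terms with $3r<\delta(x)$ vanish. The terms with $r>\delta(x)$, if there are any, add up to $g_{r_1}$, where $r_1$ is the smallest such scale, and $g_{r_1}$ has gradient $O(1)$ at $x$. At most two other terms remain, which proves the claim.

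Thus $f-\tilde f$ is $O(1)$-Lipschitz, is supported in $\frac54B$, and is bounded by a constant times
$$
\ell(x)=\min\{\delta(x),R\}/(100L).
$$
Take a maximal family of points $x_i\notin Z$ such that the balls $B(x_i,\ell(x_i)/10)$ are disjoint, and let $B_i=B(x_i,\ell(x_i))$. Since $\ell$ is $1/(100L)$-Lipschitz, the balls $\frac12B_i$ cover $\mathbb R^d\setminus Z$, and two balls $LB_i$ that meet have comparable radii. A volume comparison then gives property (b).

We normalize the functions $(1-\|x-x_i\|/\ell(x_i))_+$ into a partition of unity $(\zeta_i)$ of $\mathbb R^d\setminus Z$. Each $\zeta_i$ is $O(1/\ell(x_i))$-Lipschitz, so $\zeta_i(f-\tilde f)$ is $O(1)$-Lipschitz and supported in $B_i$. We write it as $Cf_i$. It vanishes unless $B_i$ meets $\frac54B$, in which case $LB_i\subset2B$. Keeping only the non-zero terms completes the proof. ∎

## Appendix B. Proof of Proposition 8

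We choose coordinates such that $H=\{x:x_d=0\}$.

### B.1 A small set in the hyperplane

For $s\in\{0,1\}$, consider the projection onto $H$ given by
$$
P_sx=(x_1+sx_d,\dots,x_{d-1}+sx_d,0).
$$
For $i<d$, let $u_{s,i}$ be the unit vector proportional to $e_i+se_d$. It is orthogonal to $x-P_sx$, and $\|x-P_sx\|\leqslant\sqrt d\,|x_d|$.

Take $d-1$ hyperplanes whose normals satisfy $\|w_i-u_{s,i}\|\leqslant\gamma$. For all $v\in H$, we have $\max_i|w_i^\top v|\geqslant\|v\|/(2\sqrt d)$, so these hyperplanes meet $H$ at a single point $\xi$. If they all meet $B_z$, then
$$
|w_i^\top(\xi-P_sz)|\leqslant|w_i^\top(\xi-z)|+|(w_i-u_{s,i})^\top(z-P_sz)|\leqslant\rho_z+\gamma\sqrt d\,|z_d|.
$$
In that case, $\|\xi-P_sz\|\leqslant2d(\rho_z+\gamma|z_d|)$.

We restrict $\sigma^{\otimes(d-1)}$ to such tuples, take its image by $\xi$, and sum over $s\in\{0,1\}$. The resulting measure has total mass at most $2S^{d-1}$. Since $\beta(B_z)\geqslant t$, it gives mass at least $t^{d-1}$ to each ball $B\big(P_sz,2d(\rho_z+\gamma|z_d|)\big)$. Greedy selection among these balls yields a set $Z'$ such that
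$$
|Z'|\leqslant2(S/t)^{d-1},\qquad\operatorname{dist}(P_sz,Z')\leqslant4d(\rho_z+\gamma|z_d|)\quad\text{for all }z\text{ and }s.
$$

Let $z\neq z'$ be points of $Z$, and let $\Delta=\|z-z'\|+|z_d|+|z_d'|$. We have
$$
\|P_1z-P_0z\|\geqslant|z_d|,\qquad\|P_1z'-P_0z'\|\geqslant|z'_d|,\qquad\|z-z'\|\leqslant\|P_0z-P_0z'\|+|z_d|+|z_d'|.
$$
The four points $P_sz$, $P_sz'$ therefore have diameter at least $\Delta/5$. Since $\rho_z,\rho_{z'}\leqslant\gamma\|z-z'\|$, each of them is within $4d\gamma\Delta=\Delta/20$ of $Z'$. The corresponding points of $Z'$ thus have diameter at least $\Delta/10$, and they lie within $O(\Delta)$ of $z$. Consequently, for some $C$ depending only on $d$,
$$
D_Z(x,2R)\leqslant10\,D_{Z'}(x,CR)\qquad\text{whenever }|x_d|\leqslant2R. \tag{8}
$$

### B.2 Bounding $I_H(Z)$

With $T$ ranging over $1,2,4,\dots$, we have
$$
\kappa_H(B(y,r))\lesssim\sum_TT^{-d-1}\,1_{|y_d|\leqslant Tr}.
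$$
Fix $T$, $r$ and $x$, and let $R=Tr$ and $D=D_Z(x,2R)\leqslant4R$. For $y\in B(x,R)$, the quantity $D_Z(y,r)$ is at most $\min\{D,2r\}$, and it vanishes outside a set of volume $O((D+r)^d)$. Hence
$$
\int_{B(x,R)}D_Z(y,r)\,dy\lesssim D\,r\,R^{d-1}.
$$
Integrating over $|x_d|\leqslant2R$, dividing by $R^d$ and using Eq. (8), we get
$$
\int_{|y_d|\leqslant Tr}D_Z(y,r)\,dy\lesssim\frac1T\int_{\mathbb R^d}D_{Z'}(x,CTr)\,dx.
$$
We now integrate against $dr/r^{d+2}$, sum over $T$, and apply Eq. (7):
$$
I_H(Z)\lesssim\sum_TT^{-d-1}\cdot T^{-1}\cdot T^{d+1}\,I(Z')\lesssim|Z'|\lesssim(S/t)^{d-1}.
$$

### B.3 Bounding the sum over balls

If $|Z|=1$, the sum is at most one, and $t\leqslant S$. Otherwise, let $\delta_z\geqslant\rho_z$ be the distance from $z$ to $Z\setminus\{z\}$. The sets
$$
\{(y,r):\|y-z\|<\delta_z/2,\ 2\delta_z\leqslant r\leqslant3\delta_z\},\qquad z\in Z,
$$
are disjoint. On the set associated with $z$, we have $D_Z(y,r)\geqslant\delta_z$ and $\kappa_H(B(y,r))\gtrsim\kappa_H(B_z)$. It thus contributes at least a constant times $\kappa_H(B_z)$ to $I_H(Z)$. Hence $\sum_z\kappa_H(B_z)\lesssim I_H(Z)$. ∎

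## References

[1] G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11, 2019.

[2] J. Rabin, G. Peyré, J. Delon, and M. Bernot. Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*, 2011.

[3] E. Bayraktar and G. Guo. Strong equivalence between metrics of Wasserstein type. *Electronic Communications in Probability*, 26, 2021.

[4] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.

[5] G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.

[6] M. Carrière, M. Cuturi, and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. In *International Conference on Machine Learning*, 2017.

[7] T. Weighill. Coarse embeddings of quotients by finite group actions. arXiv:2310.09369, 2023.

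[8] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

[9] N. Le Roux and Y. Bengio. Continuous neural networks. In *Artificial Intelligence and Statistics*, 2007.

[10] F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.

[11] J. Beck and W. W. L. Chen. Irregularities of point distribution relative to half-planes I. *Mathematika*, 40, 1993.

[12] Y. Ito. Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks*, 4, 1991.

[13] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[14] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55, 1949.

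[15] J. Bourgain and L. Guth. Bounds on oscillatory integral operators based on multilinear estimates. *Geometric and Functional Analysis*, 21, 2011.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[17] C. Fefferman and B. Klartag. Fitting a $C^m$-smooth function to data I. *Annals of Mathematics*, 169, 2009.

[18] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.
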